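# RAY-QUASICONVEXITY AND GLOBAL WELL-POSEDNESS IN SET-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crespi, Kuroiwa and Rocca proved that a set-optimization problem is globally well-posed if its objective is continuous, is quasiconvex in the embedding sense and has bounded level sets, and its weak minimizers form a nonempty bounded set. They asked whether $K$-quasiconvexity is enough. We prove well-posedness for a still larger class, the ray-quasiconvex maps, whose level sets may be unbounded and disconnected. We assume that the feasible set is closed and convex in $\mathbb R^n$, that $F+K$ is upper semicontinuous, and that the set of weak minimizers has a nonempty bounded component. We also prove stability under variational perturbations within the class.

For continuous objectives there is a converse. No larger class has this well-posedness property, if the class is required to be stable under truncation from below and linear-fractional substitutions.

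*Mathematics Subject Classification*: 90C29, 90C31, 49K40, 26B25.

*Key words and phrases*: Set-optimization, Global well-posedness, Generalized quasiconvexity, Connectedness, Stability.

## 1. INTRODUCTION

An optimization problem is globally well-posed when its minimizing sequences approach the solution set. In finite dimensions this property is closely tied to generalized convexity. Scalar quasiconvex functions were studied by Beer and Lucchetti [1]. Quasiconvex vector functions were treated in [5, 9] under additional boundedness assumptions, and convex ones in [10].

Crespi, Kuroiwa and Rocca [7] carried these results over to set-optimization by an embedding technique. Their main theorem, recalled below as Theorem 1, needs a condition strictly stronger than the $K$-quasiconvexity studied in [2]. They left open whether the latter suffices. Further notions of quasiconvexity, defined by convexity of level sets, were applied to robust problems in [8]. Other criteria for well-posedness can be found in [4, 6, 19, 20]. In [6], for instance, quasiconvexity is replaced by the assumption that a set of approximate solutions is compact.

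Here we dispense with convexity of level sets. We call a map $F$ *ray-quasiconvex* when, for every $x$ on a feasible segment $[z,y]$,
$$F(z)<_K^l F(x)\ \Longrightarrow\ F(x)\le_K^l F(y).$$
This class contains all $K$-quasiconvex maps. It also contains the continuous maps that are quasiconvex in the sense of Jahn [18], and the differentiable $K$-pseudoconvex vector functions. For closed convex feasible sets in $\mathbb R^n$ we prove the following results.

- If $F$ is ray-quasiconvex, $F+K$ is upper semicontinuous and the set of weak minimizers has a nonempty bounded component, then this set is compact and connected and the problem is globally well-posed (Theorem 2). Level sets need not be bounded, and the values need not be compact or convex. In particular, the question of [7] has a positive answer.
- If such maps converge variationally to a problem with a nonempty bounded set of weak minimizers, then their approximate weak minimizers approach that set. Their own solution sets are not assumed nonempty or bounded (Theorem 3).
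- If $F+K$ is Hausdorff continuous, ray-quasiconvexity is also necessary for the well-posedness theorem to hold for all truncations and linear-fractional substitutions of $F$ (Theorem 4).

To our knowledge, these results are new for this class even when the objective is smooth and single-valued.

We borrow from [5, 9] the idea that a connected set of approximate solutions cannot cross the boundary of a neighbourhood of the solution set. The usual way to obtain connectedness, as in Warburton [21], relies on scalarizations with convex sets of minimizers, which ray-quasiconvexity does not provide. We work instead with the points that are not dominated, up to a given margin, by any member of a *finite* set. These points form a connected set, by induction on the size of the finite set.

Section 2 fixes the notation and a numerical description of the order. Section 3 compares ray-quasiconvexity with earlier notions. Section 4 contains the three theorems, and Section 5 collects some final comments.

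## 2. SETTING

Let $Y$ be a real normed space and let $K\ne Y$ be a closed convex cone with nonempty interior. The closed unit ball of any space is denoted by $\mathcal B$. We fix $p\in\operatorname{int}K$ and $\rho>0$ with $p+\rho\mathcal B\subseteq\operatorname{int}K$.

Let $\mathcal P$ be the family of nonempty sets $A\subseteq Y$ with $A+K\neq Y$. It includes all nonempty bounded sets. For $A,B\in\mathcal P$ we put
$$A\le_K^l B\ \text{ if }\ B\subseteq\operatorname{cl}(A+K),\qquad A<_K^l B\ \text{ if }\ B+r\mathcal B\subseteq A+K\ \text{ for some } r>0 .$$
For compact sets the closure is superfluous, and these are the relations used in [7]. From now on we write them as $\le$ and $<$.

Throughout, $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:X\to\mathcal P$. We consider the problem
$$(P(F,K))\qquad\qquad \min_{x\in X}F(x).$$

**Definition 1.** A point $x\in X$ is a *weak minimizer* of $P(F,K)$ if no $z\in X$ satisfies $F(z)<F(x)$. The set of weak minimizers is denoted by $\operatorname{WEff}(F,X)$.

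A vector function $f$ is identified with the map $x\mapsto\{f(x)\}$. For $A,B\in\mathcal P$ and $v\in Y$ define
$$\varphi_A(v)=\inf\{t\in\mathbb R: v+tp\in A+K\},\qquad \delta(A,B)=\inf_{v\in Y}\big(\varphi_B(v)-\varphi_A(v)\big).$$
These are standard functionals of Gerstewitz type; see [14, 15] and [6, Example 2.15]. We prove the properties that we need.

**Lemma 1.** *Let $A,B,C\in\mathcal P$ and $t\in\mathbb R$.*

(i) *The function $\varphi_A$ is finite, and $\varphi_A(v)\le t$ if and only if $v+tp\in\operatorname{cl}(A+K)$. Moreover $\varphi_{A+tp}=\varphi_A+t$.*

(ii) *$A\le B$ if and only if $\varphi_A\le\varphi_B$. Hence $\delta(A,B)\ge t$ if and only if $A+tp\le B$. Moreover*
$$\delta(A,B)>t\ \Longrightarrow\ B\subseteq A+\operatorname{int}K+tp\ \Longrightarrow\ \delta(A,B)\ge t. \tag{1}$$

(iii) *$A<B$ if and only if $\delta(A,B)>0$.*

(iv) *The function $\delta$ has values in $[-\infty,+\infty)$, $\delta(A,A)=0$, and*
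$$\delta(A,C)\ge\delta(A,B)+\delta(B,C). \tag{2}$$

*Proof.* We use the elementary inclusion
$$\operatorname{cl}(A+K)+\operatorname{int}K\subseteq A+\operatorname{int}K. \tag{3}$$

(i) Since $p\in\operatorname{int}K$, the set $\{t:v+tp\in A+K\}$ is a nonempty interval, unbounded above. Suppose that it is all of $\mathbb R$. Writing any $u\in Y$ as $(v+tp)+(u-v-tp)$, with $t$ sufficiently negative, we get $u\in A+K$. This contradicts $A\in\mathcal P$, so $\varphi_A$ is finite.

The inequality $\varphi_A(v)\le t$ means that $v+sp\in A+K$ for all $s>t$. By (3), this is equivalent to $v+tp\in\operatorname{cl}(A+K)$. The translation formula is immediate.

(ii) The relation $A\le B$ is equivalent to $\operatorname{cl}(B+K)\subseteq\operatorname{cl}(A+K)$, and hence, by (i), to $\varphi_A\le\varphi_B$. If $\delta(A,B)>t$, then $B\subseteq\operatorname{cl}(A+K)+sp$ for some $s>t$, and (3) gives the first implication in (1). The second holds because its premise gives $A+tp\le B$.

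(iii) If $B+r\mathcal B\subseteq A+K$, then $\delta(A,B)\ge r/\|p\|$. If $\delta(A,B)\ge t>0$, then $B+t\rho\mathcal B\subseteq\operatorname{cl}(A+K)+t(p+\rho\mathcal B)\subseteq A+K$ by (3).

(iv) This follows from the definition of $\delta$. ■

As in [7], semicontinuity is meant in the Hausdorff sense. Thus $F+K$ is *upper semicontinuous* (usc) at $x^0$ if, for each $\varepsilon>0$,
$$F(x)+K\subseteq F(x^0)+K+\varepsilon\mathcal B$$
for all $x\in X$ near $x^0$. Exchanging $x$ and $x^0$ in the inclusion defines *lower semicontinuity*. The two properties together define *Hausdorff continuity*. For a real function $f$ and $K=\mathbb R_+$, upper semicontinuity of $f+K$ is ordinary lower semicontinuity of $f$.

**Lemma 2.** *The map $F+K$ is usc at $x^0$ if and only if $\liminf_{x\to x^0}\delta(F(x^0),F(x))\ge0$. It is lower semicontinuous at $x^0$ if and only if $\liminf_{x\to x^0}\delta(F(x),F(x^0))\ge0$.*

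*If $F+K$ is usc, then $x\mapsto\delta(A,F(x))$ is lower semicontinuous for every $A\in\mathcal P$. If $F+K$ is Hausdorff continuous, then $\varphi_{F(x)}\to\varphi_{F(x^0)}$ uniformly on $Y$ as $x\to x^0$.*

*Proof.* Since $\varepsilon\mathcal B\subseteq K-(\varepsilon/\rho)p$, the inclusion $B+K\subseteq A+K+\varepsilon\mathcal B$ gives $\delta(A,B)\ge-\varepsilon/\rho$. Conversely, by (1), the inequality $\delta(A,B)>-\varepsilon$ gives $B+K\subseteq A+K+\varepsilon\|p\|\mathcal B$. This proves both equivalences. The other two assertions follow from (2) and from the definition of $\delta$, respectively. ■

## 3. RAY-QUASICONVEXITY

Recall that $F$ is *$K$-quasiconvex* [2] if the sets $\{x\in X:v\in F(x)+K\}$, $v\in Y$, are convex. For maps with compact convex values in $\mathbb R^m$, *$K$-quasiconvexity in the embedding sense* requires convexity of the sets
$$\{x\in X: A\subseteq F(x)+B+K\} \tag{4}$$
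for all compact convex $A,B$. The second notion is strictly stronger than the first [7, Proposition 3 and Example 3]. We shall use a weaker one.

**Definition 2.** The map $F$ is *ray-quasiconvex* if, for all $z,y\in X$ and $x\in[z,y]$,
$$F(z)<F(x)\ \Longrightarrow\ F(x)\le F(y). \tag{5}$$

For real functions, (5) is ordinary quasiconvexity. In general it only restricts $F$ on lines that contain a strictly ordered pair. It implies that $\{x:F(z)\not<F(x)\}$ is star-shaped at $z$. For vector functions, this consequence is a condition of the type studied by Flores-Bazán [12].

**Proposition 1.** *Every $K$-quasiconvex map is ray-quasiconvex.*

*Proof.* For $v\in Y$ and $t\in\mathbb R$, the set
$$\{x:\varphi_{F(x)}(v)<t\}=\bigcup_{s<t}\{x:v+sp\in F(x)+K\}$$
is an increasing union of convex sets. So $x\mapsto\varphi_{F(x)}(v)$ is quasiconvex. If $x\in[z,y]$ and $F(z)<F(x)$, then for every $v$,
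$$\varphi_{F(z)}(v)<\varphi_{F(x)}(v)\le\max\{\varphi_{F(z)}(v),\varphi_{F(y)}(v)\}.$$
Hence $\varphi_{F(x)}\le\varphi_{F(y)}$, that is, $F(x)\le F(y)$. ■

For continuous maps, Definition 2 is equivalent to a first-order condition.

**Proposition 2.** *Let $F+K$ be Hausdorff continuous. Then $F$ is ray-quasiconvex if and only if, for all $x,z\in X$,*
$$F(z)<F(x)\ \Longrightarrow\ \limsup_{h\downarrow0}\frac{\delta\big(F(x+h(z-x)),F(x)\big)}{h}\ge0. \tag{6}$$

*Proof.* By Lemma 2, the set $\{u\in X:F(z)<F(u)\}$ is open in $X$. So $F(z)<F(x)$ implies $F(z)<F(x+h(z-x))$ for small $h>0$. If $F$ is ray-quasiconvex, it follows that $F(x+h(z-x))\le F(x)$, and (6) holds.

Conversely, assume (6). Put $y_t=z+t(y-z)$, and let $x=y_a$ satisfy $F(z)<F(x)$. Then $a>0$, and we may suppose that $a<1$. Set
$$b=\sup\{t\in[a,1]:F(z)<F(y_s)\text{ for all }s\in[a,t]\}>a.$$
Fix $v\in Y$ and consider the continuous function $\psi(t)=\varphi_{F(y_t)}(v)$. For $t\in(a,b)$ and $h\in(0,1)$,
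$$\psi(t)-\psi(t-th)\ge\delta\big(F(y_t+h(z-y_t)),F(y_t)\big).$$
By (6), the upper left Dini derivative of $\psi$ is nonnegative on $(a,b)$.

It follows that $\psi$ is nondecreasing on $[a,b]$. Indeed, suppose that $\psi(s)>\psi(t)$ with $a\le s<t<b$. For small $\eta>0$, the function $\tau\mapsto\psi(\tau)+\eta\tau$ attains its minimum over $[s,t]$ at a point of $(s,t]$. At that point the upper left derivative of $\psi$ is at most $-\eta$, a contradiction. Continuity takes care of the endpoint $b$.

Since $v$ was arbitrary, $F(x)\le F(y_b)$. Then $F(z)<F(y_b)$ by (2), and openness forces $b=1$. Hence $F(x)\le F(y)$. ■

**Corollary 1.** (i) *Let $F+K$ be Hausdorff continuous. Suppose that $F(z)<F(x)$ implies $F(u)\le F(x)$ for all $u\in[z,x]$. Then $F$ is ray-quasiconvex.*

(ii) *Let $f$ be a $Y$-valued function, Fréchet differentiable on a neighbourhood of $X$. Then $f$ is ray-quasiconvex on $X$ if and only if, for all $x,z\in X$,*
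$$f(x)-f(z)\in\operatorname{int}K\ \Longrightarrow\ f'(x)(z-x)\in-K. \tag{7}$$

*Proof.* In case (i) the quotient in (6) is nonnegative. For (ii), we have $\delta(\{a\},\{b\})=\xi(b-a)$, where $\xi(u)=\sup\{t:u-tp\in K\}$. The function $\xi$ is positively homogeneous and $1/\rho$-Lipschitz, and $\{\xi\ge0\}=K$. The quotient in (6) therefore tends to $\xi(-f'(x)(z-x))$, and Proposition 2 applies. ■

Quasiconvexity in the sense of Jahn [18] is the condition in (i) with the premise $F(z)\le F(x)$, so it is covered by (i). First-order conditions like (7) appear in [3, 17]. The usual $K$-pseudoconvexity is (7) with $-\operatorname{int}K$ in the conclusion, so it is covered by (ii).

The next two examples show that Proposition 1 has no converse.

**Example 1.** Let $X=[0,+\infty)\times[-1,1]$ and $K=\mathbb R^3_+$. Put
$$q(s,u)=\big(s+u,\ s-u,\ (s-1)^2-u^2\big),\qquad f=(\arctan q_1,\arctan q_2,\arctan q_3).$$
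If $f(z)<f(x)$, then $x-z=(d_1,d_2)$ satisfies $|d_2|<d_1$. All the $q_i$ are convex along such a direction, so (5) holds.

The point $(0,0)$ is a weak minimizer, since it minimizes $q_1+q_2$. Also $f(1,u)<f(s,u)$ for $s>1$. Hence $\operatorname{WEff}(f,X)$ is nonempty and bounded.

The level set $\{f\le f(3/2,0)\}$ contains $(1/6,\pm2/3)$ but not $(1/6,0)$, so $f$ is not $K$-quasiconvex. The level set $\{f\le(2,2,2)\}=X$ is unbounded.

**Example 2.** Let $X=\mathbb R^n$, $K=\mathbb R^2_+$ and $q(x)=\min\{1,\operatorname{dist}(x,\mathcal B)\}$. Let $h$ be any continuous function vanishing outside $\mathcal B$, and put $f=(q+h,q-h)$.

If $x\in[z,y]$ and $f(z)<f(x)$, then $0\le q(z)<q(x)\le q(y)$. Thus $h(x)=h(y)=0$ and $f(x)\le f(y)$, so $f$ is ray-quasiconvex. For $x^0\in\mathcal B$, the level set $\{f\le f(x^0)\}$ equals $\{x\in\mathcal B:h(x)=h(x^0)\}$. It may have infinitely many components.

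We close the section with two operations. The *truncation* of $B\in\mathcal P$ from below by $A\in\mathcal P$ is
$$B\vee A=\operatorname{cl}(B+K)\cap\operatorname{cl}(A+K).$$
By Lemma 1, $B\vee A\in\mathcal P$ and $\varphi_{B\vee A}=\max\{\varphi_B,\varphi_A\}$. For singletons and $K=\mathbb R^m_+$, truncation amounts to taking the componentwise maximum.

A map $\pi:C\to X$ on a nonempty closed convex set $C\subseteq\mathbb R^d$ is *linear-fractional* if it is the quotient of an affine map by a real affine function that is positive on $C$. Such a map is continuous and sends each segment $[s,s']$ onto $[\pi(s),\pi(s')]$.

**Proposition 3.** *Let $A\in\mathcal P$, let $\pi:C\to X$ be linear-fractional, and put $G=(F\circ\pi)\vee A$. If $F$ is ray-quasiconvex, so is $G$. If $F$ is $K$-quasiconvex, so is $G$. If $F+K$ is usc, or Hausdorff continuous, so is $G+K$.*

*Proof.* Composition with $\pi$ clearly preserves these properties, so we only consider truncation. The formula for $\varphi_{B\vee A}$ gives
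$$\delta(B\vee A,B'\vee A)\ge\min\{\delta(B,B'),0\}.$$
Hence truncation preserves the relation $\le$ and, by Lemma 2, both semicontinuity properties.

Next, suppose that $\max\{\varphi_{B'},\varphi_A\}\ge\max\{\varphi_B,\varphi_A\}+t$ with $t>0$. The left-hand side then exceeds $\varphi_A$, so it equals $\varphi_{B'}$, and $\varphi_{B'}\ge\varphi_B+t$. Thus $B\vee A<B'\vee A$ implies $B<B'$, and (5) is preserved.

Finally, $\{x:v\in F(x)\vee A\}$ is either empty or equal to $\{x:\varphi_{F(x)}(v)\le0\}$. If $F$ is $K$-quasiconvex, this set is convex by the proof of Proposition 1. ■

## 4. GLOBAL WELL-POSEDNESS AND RAY-QUASICONVEXITY

We adopt the notions of [7, Definitions 6 and 7].

**Definition 3.** A sequence $\{x^k\}\subseteq X$ is *minimizing* if there are $\varepsilon_k\downarrow0$ such that
$$F(x^k)\not\subseteq F(x)+\operatorname{int}K+\varepsilon_kp\qquad\text{for all }x\in X .$$
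Problem $P(F,K)$ is *globally well-posed* if each minimizing sequence has a subsequence whose distance from $\operatorname{WEff}(F,X)$ tends to $0$.

The result to be improved is the following.

**Theorem 1** ([7, Theorem 2]). *Let $Y=\mathbb R^m$, let $K$ be pointed and let $F$ have compact convex values. Suppose that $F$ is $K$-quasiconvex in the embedding sense, $F+K$ is Hausdorff continuous, all the sets (4) are bounded, and $\operatorname{WEff}(F,X)$ is nonempty and bounded. Then $P(F,K)$ is globally well-posed.*

Define the *gap function*
$$g(x)=\sup_{z\in X}\delta(F(z),F(x))\in[0,+\infty].$$
Its zero set is $\operatorname{WEff}(F,X)$. By Lemma 2, it is lower semicontinuous when $F+K$ is usc.

By (1), a minimizing sequence satisfies $g(x^k)\le\varepsilon_k$. Conversely, if the numbers $g(x^k)$ are finite and tend to $0$, then $\{x^k\}$ is minimizing, with $\varepsilon_k=1/k+\sup_{j\ge k}g(x^j)$.

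For $c\ge0$ and a finite set $Z\subseteq X$, let
$$N_c(Z)=\{x\in X:\ \delta(F(z),F(x))\le c\ \text{ for all }z\in Z\}.$$
This set contains $\{g\le c\}$. By (2),
$$x\in X,\quad y\in N_c(Z),\quad F(x)\le F(y)\quad\Longrightarrow\quad x\in N_c(Z). \tag{8}$$

The next lemma is the main step. Its last part is the classical argument on images of connected sets under maps with connected values; see [21].

**Lemma 3.** *Let $F$ be ray-quasiconvex and let $F+K$ be usc. Then $N_c(Z)$ is nonempty, closed and connected for every $c\ge0$ and every finite $Z\subseteq X$.*

*Proof.* Closedness follows from Lemma 2. For the rest we use induction on the size of $Z$, starting from $N_c(\emptyset)=X$. Suppose that $D=N_c(Z)$ is nonempty and connected. Take $z\in X$ and put $E=N_c(\{z\})$, so that $z\in E$. We must show that $D\cap E$ is nonempty and connected.

For $y\in D$ define
$$I(y)=\{u\in[z,y]\cap E:\ [u,y]\subseteq D\}\subseteq D\cap E .$$
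We claim that $I(y)$ is a nonempty segment, possibly a single point.

Write $y_t=z+t(y-z)$. If $y_t\notin E$, then $\delta(F(z),F(y_t))>c\ge0$. So (5) gives $F(y_t)\le F(y_s)$ for all $s\in[t,1]$. Applying (8) to $E$, and then to $D$ with $s=1$, we obtain
$$y_t\notin E\quad\Longrightarrow\quad y_s\notin E\ \text{ for all }s\in[t,1],\quad\text{and}\quad y_t\in D .$$
As $E$ is closed and contains $z$, it follows that $\{t\in[0,1]:y_t\in E\}=[0,\tau]$ for some $\tau$. Moreover $y_t\in D$ for $\tau<t\le1$. Since $D$ is closed and contains $y$, we get $[y_\tau,y]\subseteq D$.

Let $\sigma$ be the least $t\in[0,1]$ with $[y_t,y]\subseteq D$. Then $\sigma\le\tau$ and $I(y)=[y_\sigma,y_\tau]$. This proves the claim, and shows that $D\cap E\ne\emptyset$.

Suppose now that $D\cap E$ is the union of two disjoint nonempty closed sets $C_1$ and $C_2$. Put
$$D_i=\{y\in D:I(y)\cap C_i\ne\emptyset\},\qquad i=1,2 .$$
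Each $I(y)$ is nonempty and connected, so $D_1$ and $D_2$ are disjoint and cover $D$. Both are nonempty, because $y\in I(y)$ for $y\in D\cap E$.

Both are also closed. Indeed, let $y^k\in D_i$ converge to $y$, so that $y\in D$, and pick $u^k\in I(y^k)\cap C_i$. Along a subsequence, $u^k\to u\in[z,y]\cap C_i$. Every point of $[u,y]$ is a limit of points of the segments $[u^k,y^k]\subseteq D$. Hence $u\in I(y)$ and $y\in D_i$.

This contradicts the connectedness of $D$. ■

**Lemma 4.** *Under the assumptions of Lemma 3, let $U\subseteq\mathbb R^n$ be bounded and open. Suppose that $N_c(Z)$ meets $U$ and does not meet $\partial U$. Then $N_c(Z)\subseteq U$, and $\operatorname{WEff}(F,X)$ is a nonempty, compact and connected subset of $U$.*

*Proof.* The inclusion holds because $N_c(Z)$ is connected. Consider the sets $N_0(Z')$, where $Z'$ is finite and $Z\subseteq Z'\subseteq X$. They lie in $U$, so by Lemma 3 they are nonempty, compact and connected. They form a downward directed family. Their intersection is therefore nonempty, compact and connected [11, Section 6.1], and it equals $\operatorname{WEff}(F,X)$. ■

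**Theorem 2.** *Let $F:X\to\mathcal P$ be ray-quasiconvex and let $F+K$ be usc. Suppose that $S=\operatorname{WEff}(F,X)$ has a nonempty bounded connected component, as is the case when $S$ is nonempty and bounded. Then the following hold.*

(i) *The set $S$ is compact and connected.*

(ii) *For every $r>0$,*
$$\mu(r):=\inf\{g(x):x\in X,\ \operatorname{dist}(x,S)=r\}\in(0,+\infty].$$
*If $0<c<\mu(r)$, there is a finite set $Z\subseteq X$ such that each $x\in X$ with $\operatorname{dist}(x,S)\ge r$ satisfies $F(z)+cp<F(x)$ for some $z\in Z$. In particular,*
$$g(x)\ge\mu(r)\qquad\text{whenever }x\in X\text{ and }\operatorname{dist}(x,S)\ge r. \tag{9}$$

(iii) *Problem $P(F,K)$ is globally well-posed. More precisely, every minimizing sequence satisfies $\operatorname{dist}(x^k,S)\to0$ and has a subsequence converging to a weak minimizer.*

*Proof.* We begin with an observation. Let $\Sigma\subseteq X$ be compact and disjoint from $S$. Since $g$ is lower semicontinuous and positive on $\Sigma$, we have $\inf_\Sigma g>0$. If $0<c<\inf_\Sigma g$, the relatively open sets $\{x\in X:\delta(F(z),F(x))>c\}$, $z\in X$, cover $\Sigma$. Hence
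$$N_c(Z)\cap\Sigma=\emptyset\quad\text{for some finite }Z\subseteq X. \tag{10}$$

(i) The set $S$ is closed. Let $S_0$ be a bounded component of $S$ and let $V$ be an open ball containing it. Then $S_0$ is a component of the compact space $S\cap\operatorname{cl}V$.

In a compact Hausdorff space, a component is the intersection of the open-and-closed sets containing it [11, Section 6.1]. By compactness, one such set $S_1\supseteq S_0$ misses $S\cap\partial V$. Thus $S_1\subseteq V$ is compact and open in $S$, and $S\setminus S_1$ is closed.

For small $\eta>0$, the boundary of $U=\{x\in\mathbb R^n:\operatorname{dist}(x,S_1)<\eta\}$ therefore misses $S$. Apply (10) with $\Sigma=X\cap\partial U$. The resulting set $N_c(Z)$ misses $\partial U$, and it meets $U$ because it contains $S$. Lemma 4 gives (i).

(ii) By (i), the set $\Sigma=\{x\in X:\operatorname{dist}(x,S)=r\}$ is compact, so $\mu(r)>0$. Given $c\in(0,\mu(r))$, take $Z$ as in (10). Lemma 4, with $U=\{x\in\mathbb R^n:\operatorname{dist}(x,S)<r\}$, yields $N_c(Z)\subseteq U$.

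So every $x\in X\setminus U$ satisfies $\delta(F(z),F(x))>c$ for some $z\in Z$. By Lemma 1 this means that $F(z)+cp<F(x)$. Letting $c\uparrow\mu(r)$ gives (9).

(iii) A minimizing sequence has $g(x^k)\to0$, so $\operatorname{dist}(x^k,S)\to0$ by (9). The last assertion follows from the compactness of $S$. ■

Combining Theorem 2 with Proposition 1 and Corollary 1, we obtain the following.

**Corollary 2.** *Let $\operatorname{WEff}(F,X)$ be nonempty and bounded. Then $P(F,K)$ is globally well-posed in each of these cases:*

(a) *$F$ is $K$-quasiconvex and $F+K$ is usc;*

(b) *$F$ is quasiconvex in the sense of Jahn and $F+K$ is Hausdorff continuous;*

(c) *$F$ is a $K$-pseudoconvex vector function, Fréchet differentiable on a neighbourhood of $X$.*

Case (a) contains Theorem 1 and answers the question in [7, Section 5].

**Remark 1.** By Theorem 2(i), if $F$ is ray-quasiconvex, $F+K$ is usc and $\operatorname{WEff}(F,X)$ is disconnected, then all its components are unbounded. For quasiconvex vector functions, this conclusion was obtained under additional conditions in [16, Theorem 6.1].

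**Example 3.** Semicontinuity, boundedness and finite dimension cannot be omitted from Theorem 2, even for convex real functions. The last two counterexamples below are classical.

(a) On $[0,1]^2$, let $f(s,u)=u$ for $u>0$ and $f(s,0)=s$. This function is convex and its only minimizer is $(0,0)$. The sequence $(1,1/k)$ is minimizing.

(b) On $[1,+\infty)\times\mathbb R$, let $f(s,u)=u^2/s$. The sequence $(k,1)$ is minimizing and stays at distance $1$ from the unbounded solution set.

(c) On $\ell^2$, let $f(x)=\sum_j x_j^2/j$. The only minimizer is $0$, and the standard unit vectors form a minimizing sequence.

Only finitely many comparison points occur in Theorem 2(ii). This allows us to perturb the objective and the feasible set together, in the spirit of the extended well-posedness of [9, 10]. We use a form of $\Gamma$-convergence; for related notions in set-optimization see [13].

Let $X_k\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $F_k:X_k\to\mathcal P$, and let $g_k$ be the corresponding gap function.

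**Definition 4.** We write $(F_k,X_k)\to(F,X)$ when the following conditions hold.

($\Gamma_1$) If $k_j\uparrow\infty$, $x^j\in X_{k_j}$ and $x^j\to x$, then $x\in X$ and $\liminf_j\delta(F(x),F_{k_j}(x^j))\ge0$.

($\Gamma_2$) For each $z\in X$ there are $z^k\in X_k$ with $z^k\to z$ and $\liminf_k\delta(F_k(z^k),F(z))\ge0$.

For example, suppose that all the maps are defined on $\mathbb R^n$ and that $F+K$ is Hausdorff continuous. Both conditions then hold if $F_k\to F$ locally uniformly in the Hausdorff distance and $X_k\to X$ in the Painlevé–Kuratowski sense.

**Theorem 3.** *Let $(F_k,X_k)\to(F,X)$, where each $F_k$ is ray-quasiconvex and each $F_k+K$ is usc. Suppose that $S=\operatorname{WEff}(F,X)$ is nonempty and bounded. Then for every $r>0$ there is $c>0$ such that, for all large $k$,*
$$\{x\in X_k:g_k(x)\le c\}\subseteq\{x:\operatorname{dist}(x,S)<r\}.$$
*In particular, $x^k\in X_k$ and $g_k(x^k)\to0$ imply $\operatorname{dist}(x^k,S)\to0$. Moreover, for all large $k$, the set $\operatorname{WEff}(F_k,X_k)$ is nonempty, compact and connected, and $P(F_k,K)$ is globally well-posed.*

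*Proof.* For each $z\in X$ fix a sequence $\{z^k\}$ as in ($\Gamma_2$). Let $U=\{x\in\mathbb R^n:\operatorname{dist}(x,S)<r\}$. To each $u\in\partial U$ we attach an open neighbourhood $V_u$, as follows.

If $u\notin X$, then by ($\Gamma_1$) we can choose $V_u$ so that $V_u\cap X_k=\emptyset$ for all large $k$.

If $u\in X$, then $u\notin S$, so $\delta(F(z_u),F(u))>c_u$ for some $z_u\in X$ and $c_u>0$. We claim that $V_u$ can be chosen so that, for all large $k$,
$$\delta(F_k(z_u^k),F_k(x))>c_u\qquad\text{for all }x\in V_u\cap X_k .$$
Otherwise there are $k_j\uparrow\infty$ and $x^j\in X_{k_j}$ with $x^j\to u$ that violate this inequality. By (2),
$$c_u\ge\delta\big(F_{k_j}(z_u^{k_j}),F(z_u)\big)+\delta\big(F(z_u),F(u)\big)+\delta\big(F(u),F_{k_j}(x^j)\big).$$
The first and last terms on the right have nonnegative lower limits, by ($\Gamma_2$) and ($\Gamma_1$). This contradicts the choice of $c_u$.

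Finitely many of the sets $V_u$ cover the compact set $\partial U$. Let $Z$ be the set of the corresponding points $z_u$, and let $c>0$ be at most each of the corresponding $c_u$. Put
$$M_k=\{x\in X_k:\ \delta(F_k(z^k),F_k(x))\le c\ \text{ for all }z\in Z\}.$$
By construction, $M_k\cap\partial U=\emptyset$ for all large $k$.

Now fix $a\in S$. For $z\in Z$, inequality (2) gives
$$\delta(F(z),F_k(z^k))+\delta(F_k(z^k),F_k(a^k))+\delta(F_k(a^k),F(a))\le\delta(F(z),F(a))\le0 .$$
By ($\Gamma_1$) and ($\Gamma_2$), the first and third terms eventually exceed $-c/2$. As $Z$ is finite and $a^k\to a$, we get $a^k\in M_k\cap U$ for all large $k$.

For these $k$, apply Lemma 4 to $F_k$. It gives $\{g_k\le c\}\subseteq M_k\subseteq U$, and shows that $\operatorname{WEff}(F_k,X_k)$ is nonempty, compact and connected. Well-posedness follows from Theorem 2. ■

**Remark 2.** The proof also gives well-posedness of Levitin–Polyak type. Let $F$ be ray-quasiconvex, with $F+K$ usc, on a closed convex set $\Omega\supseteq X$. Let $S=\operatorname{WEff}(F,X)$ be nonempty and bounded. Suppose that $x^k\in\Omega$, that $\eta_k=\operatorname{dist}(x^k,X)\to0$, and that $\limsup_k\delta(F(z),F(x^k))\le0$ for each $z\in X$.

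Take $X_k=\Omega\cap(X+\eta_k\mathcal B)$, $F_k=F$ and constant sequences in ($\Gamma_2$). For every $r>0$ we then have $x^k\in M_k\subseteq U$ for large $k$. Hence $\operatorname{dist}(x^k,S)\to0$.

We turn to the converse. A single well-posed problem need not have any convexity property. Ray-quasiconvexity becomes necessary once well-posedness is required to survive the operations of Proposition 3.

**Theorem 4.** *Let $F:X\to\mathcal P$ and let $F+K$ be Hausdorff continuous. The following are equivalent.*

(i) *$F$ is ray-quasiconvex.*

(ii) *For every $A\in\mathcal P$, every nonempty closed convex set $C\subseteq\mathbb R^d$, $d\ge1$, and every linear-fractional $\pi:C\to X$, the problem $P((F\circ\pi)\vee A,K)$ is globally well-posed whenever its set of weak minimizers is nonempty and bounded.*

(iii) *For every $A\in\mathcal P$ and every nonempty compact convex $C\subseteq X$, the set $\operatorname{WEff}(F\vee A,C)$ is connected.*

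*Proof.* Assume (i). Then (ii) follows from Proposition 3 and Theorem 2. Statement (iii) follows from Proposition 3 and Lemma 4, applied on $C$ with $Z=\emptyset$ and with $U$ an open ball containing $C$.

Now suppose that (i) fails. We show that (ii) and (iii) both fail. There are $z,y\in X$ and $x\in[z,y]$ with $F(z)<F(x)$ and $F(x)\not\le F(y)$. In particular $x\ne z,y$. By Lemma 1 there are $\eta>0$ and $v\in Y$ such that
$$\varphi_{F(z)}\le\varphi_{F(x)}-\eta\ \text{ on }Y,\qquad \varphi_{F(y)}(v)\le\varphi_{F(x)}(v)-\eta .$$
Put $A=F(x)-\eta p$ and $H=F\vee A$. Then $\varphi_{H(u)}\ge\varphi_A$ for all $u\in X$, and
$$\varphi_{H(z)}=\varphi_A,\qquad\varphi_{H(x)}=\varphi_A+\eta,\qquad\varphi_{H(y)}(v)=\varphi_A(v).$$
Consequently, on any subset of $X$ containing $z$, the gap function of $H$ is $\gamma(u)=\delta(A,H(u))$. This function is finite and nonnegative. It is continuous by Proposition 3 and Lemma 2, and
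$$\gamma(z)=0,\qquad\gamma(x)=\eta,\qquad\gamma(y)=0 .$$
So $\operatorname{WEff}(H,[z,y])$ contains $z$ and $y$ but not $x$, and (iii) fails.

Let $w$ be the zero of $\gamma$ on $[x,y]$ nearest to $x$, and put
$$\pi(s)=\frac{z+sw}{1+s},\qquad s\in C=[0,+\infty).$$
The map $\pi$ runs monotonically through $[z,w)$, and $x=\pi(s_0)$ for some $s_0>0$. The gap function of $H\circ\pi$ is $\gamma\circ\pi$. It vanishes at $0$, is positive on $[s_0,+\infty)$, and tends to $\gamma(w)=0$ at infinity.

The weak minimizers of $H\circ\pi$ thus form a nonempty subset of $[0,s_0)$, while the sequence $1,2,3,\dots$ is minimizing. So (ii) fails. ■

## 5. CONCLUDING REMARKS

Theorem 2 removes from the main theorem of [7] the boundedness of the level sets, the lower semicontinuity of $F+K$, and the compactness and convexity of the values. It replaces convexity of level sets by the order condition (5).

Theorem 4 shows how far this last step can go. Consider a class of maps with $F+K$ Hausdorff continuous that is stable under truncations and linear-fractional substitutions, as the continuous $K$-quasiconvex maps are. If a nonempty bounded solution set implies well-posedness throughout the class, then every member of the class is ray-quasiconvex.

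The proofs of Theorems 2 and 3 use only the formal properties of $\delta$. They therefore apply to the upper set order, on which the robust counterparts of uncertain problems are based. For values $A$ with $-A\in\mathcal P$, it suffices to express all the hypotheses and conclusions through $\delta^u(A,B)=\delta(-B,-A)$.

We have not treated unbounded solution sets. Example 3(b) shows that they require assumptions of a different kind.

## REFERENCES

1. G. Beer and R. Lucchetti, Minima of quasi-convex functions, *Optimization*, **20** (1989), 581-596.
2. J. Benoist and N. Popovici, Characterizations of convex and quasiconvex set-valued maps, *Math. Meth. Oper. Res.*, **57** (2003), 427-435.
3. R. Cambini, Some new classes of generalized concave vector-valued functions, *Optimization*, **36** (1996), 11-24.
4. G. P. Crespi, M. Dhingra and C. S. Lalitha, Pointwise and global well-posedness in set optimization: a direct approach, *Ann. Oper. Res.*, **269** (2018), 149-166.
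5. G. P. Crespi, A. Guerraggio and M. Rocca, Well posedness in vector optimization problems and vector variational inequalities, *J. Optim. Theory Appl.*, **132** (2007), 213-226.
6. G. P. Crespi, A. H. Hamel, M. Rocca and C. Schrage, Set relations and approximate solutions in set optimization, arXiv:1812.03300.
7. G. P. Crespi, D. Kuroiwa and M. Rocca, Convexity and global well-posedness in set-optimization, *Taiwanese J. Math.*, **18** (2014), 1897-1908.
8. G. P. Crespi, D. Kuroiwa and M. Rocca, Quasiconvexity of set-valued maps assures well-posedness of robust vector optimization, *Ann. Oper. Res.*, **251** (2017), 89-104.
9. G. P. Crespi, M. Papalia and M. Rocca, Extended well-posedness of quasiconvex vector optimization problems, *J. Optim. Theory Appl.*, **141** (2009), 285-297.
10. G. P. Crespi, M. Papalia and M. Rocca, Extended well-posedness of vector optimization problems: the convex case, *Taiwanese J. Math.*, **15** (2011), 1545-1559.
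11. R. Engelking, *General Topology*, Heldermann, Berlin, 1989.
12. F. Flores-Bazán, Semistrictly quasiconvex mappings and non-convex vector optimization, *Math. Meth. Oper. Res.*, **59** (2004), 129-145.
13. M. H. Geoffroy, Y. Marcelin and D. Nedelcheva, Convergence of relaxed minimizers in set optimization, *Optim. Lett.*, **11** (2017), 1677-1690.
14. C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.*, **67** (1990), 297-320.
15. E. Hernández and L. Rodríguez-Marín, Nonconvex scalarization in set optimization with set-valued maps, *J. Math. Anal. Appl.*, **325** (2007), 1-18.
16. V. T. Hieu, E. A. S. Köbis, M. A. Köbis and P. H. Schmölling, Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization, arXiv:2312.14783.
17. V. I. Ivanov, Optimality conditions with cone-generalized convex vector functions, arXiv:1408.5458.
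18. J. Jahn, *Vector Optimization: Theory, Applications, and Extensions*, Springer, Berlin, 2004.
19. Z.-Y. Peng, Y. Zeng, T. D. Chuong, S. Yun and X. Yang, Solution stability and well-posedness for classes of parametric set optimization problems, *J. Optim. Theory Appl.*, **208** (2026), article 17.
20. K. Som and V. Vetrivel, Global well-posedness of set-valued optimization with application to uncertain problems, *J. Global Optim.*, **85** (2023), 511-539.
21. A. R. Warburton, Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, *J. Optim. Theory Appl.*, **40** (1983), 537-557.
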